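# The Price of Outrunning Belief Propagation on a Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzalez, Low and Guestrin showed that scheduling belief propagation on a chain of $n$ edges takes $\Theta(n/p+\tau)$ time on $p$ processors, where $\tau$ is the number of synchronous iterations needed for accuracy $\epsilon$. We ask how far this can be improved by randomized algorithms that apply message updates to arbitrary vectors and combine the results freely. In our model the potentials are seen only through updates, and only updates are charged.

Let $b=\log(1/\epsilon)$, let $\tau\le n$ be large, and allow $\tau b$ states per variable. In $2\tau$ rounds, $2n$ updates suffice to compute the forward messages. We prove that finishing in $\tau/14$ rounds requires $\Omega(nb/\log b)$ updates in the worst case when $\epsilon\le1/\tau$. For $\tau^{0.99}$ rounds the same bound holds for every sufficiently small $\epsilon$, including constants. We also give an algorithm that matches the bound once $b$ exceeds a polylogarithm of the chain length, the number of states and the dynamic range. When $b$ exceeds every such polylogarithm, and the number of rounds is at least $b$ but $o(\tau)$, the optimal number of updates is $(2+o(1))\,nb/\log b$.

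## 1 INTRODUCTION

Additional processors speed up inference only until its sequential part dominates. For belief propagation (BP) on chains, [Gonzalez et al., 2009] identified that part as $\tau_\epsilon$, the distance information must travel before the messages are accurate to $\epsilon$. They proved a lower bound of $\Omega(n/p+\tau_\epsilon)$ and designed ResidualSplash to meet it. Later work by [Aksenov et al., 2020] studied the cost of relaxing such priority schedules. These analyses concern the *order* of the updates. A processor could also run an update on a guessed input and correct the result later, and the lower bound does not cover this.

Such algorithms can be faster. Work by [Pennock, 1998] and [Hassan et al., 2021] obtains logarithmic depth by multiplying transition matrices. With $k$ states, however, each standard matrix product costs as much as $k$ updates. Guessing and correcting underlies both the parallel dynamic programming of [Maleki et al., 2014] and the Parareal method of [Lions et al., 2001]. Sharp analyses of Parareal are available [Gander and Vandewalle, 2007, Southworth, 2019], but they do not limit other algorithms.

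General lower bounds are known for neighboring problems. These include parallel convex optimization [Nemirovski, 1994, Woodworth et al., 2018], matrix-vector algorithms for a linear system [Dereziński et al., 2026], and the communication cost of matrix chains over $\mathbb F_2$ [Langberg et al., 2019]. They do not give a trade-off between rounds and updates for BP. A particular obstacle is that BP matrices are positive, so a long product of dense random ones quickly erases the signal that a lower bound needs to hide.

We determine this trade-off for large alphabets and high accuracy, and prove lower bounds that persist at constant accuracy. Writing $b=\log(1/\epsilon)$, our contributions are:

- A family of chains with at most $\tau b$ states on which synchronous BP is exact after $\tau$ iterations, but which encode a depth-robust circuit.
- A lower bound of $\Omega(nb/\log b)$ black-box updates on this family, for large $\tau$. It holds for $\tau/14$ rounds when $\epsilon\le1/\tau$, and for $\tau^{1-a}$ rounds when $\epsilon$ is below a constant depending on $a>0$.
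- An algorithm, SampledSweep, for arbitrary positive chains. Its update count matches the lower bound up to a constant factor for sufficiently large polylogarithmic $b$, and matches the leading constant for superpolylogarithmic $b$.
- The optimal running time in the former regime for all $p\le n$, counting only updates:
$$\Theta\!\left(\frac np+\min\left\{\tau,\ \frac np\cdot\frac{b}{\log b}\right\}\right).$$

## 2 BELIEF PROPAGATION ON CHAINS

Consider a chain $X_0,\dots,X_n$, $n\ge2$, with positive potentials and at most $k\ge2$ states per variable. Set $A_t(j,i)=\psi_{t-1,t}(i,j)\psi_{t-1}(i)$. The forward messages are the probability vectors
$$m_t\propto A_tA_{t-1}\cdots A_1\mathbf 1 .$$
Backward messages pose the same problem on the reversed chain, so we consider only forward messages. The chain has **dynamic range** at most $\kappa$ if $A_t(j,i)\le\kappa A_t(j',i)$ for all $t,i,j,j'$. This places no restriction on the node potentials.

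After $s$ synchronous iterations from uniform messages, message $t$ is proportional to $A_t\cdots A_{\max(t-s,0)+1}\mathbf 1$. We use the $\tau_\epsilon$ of [Gonzalez et al., 2009], with the added requirement that accuracy persists once reached.

**Definition 2.1 (Chain Class).** *Let $\tau_\epsilon$ be the least $\tau$ such that, for every $s\ge\tau$, all forward messages after $s$ synchronous iterations are within $\epsilon$ of their limits in $L_1$. The class $\mathcal C=\mathcal C(n,k,\kappa,\tau,\epsilon)$ consists of the chains with $n$ edges, at most $k$ states, dynamic range at most $\kappa$, and $\tau_\epsilon\le\tau$.*

**Definition 2.2 (Speculative Algorithm).** *An **update** returns $A_tv$ or $A_t^{\mathsf T}v$ for a chosen edge $t$ and any real vector $v$. A speculative algorithm performs a batch of updates in each **round**, chosen using its random bits and all earlier answers. It solves $\mathcal C$ if, on every chain in $\mathcal C$, with probability at least $2/3$ it outputs every $m_t$ to within $\epsilon$ in $L_1$.*

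The algorithm knows the parameters of $\mathcal C$, and computation between rounds is free. Round and update counts are worst-case. With $p$ processors, each batch has at most $p$ updates and the running time is the number of rounds. This model contains every BP schedule, as well as damping, extrapolation, and reading a matrix one column at a time.

Logarithms are natural, and throughout
$$b=\log(1/\epsilon),\qquad \Lambda=\log(nk\kappa).$$
We first record the baseline, which is essentially that of [Gonzalez et al., 2009].

**Proposition 2.3 (Baseline).** *The class $\mathcal C$ can be solved in time $\lceil n/p\rceil+\tau$, and also with $2n$ updates in $2\tau$ rounds. If $\kappa\ge3$, $\tau\ge1$ and $\epsilon<1/2$, at least $n$ updates are necessary.*

*Proof of Proposition 2.3.* Cut the chain into blocks of length $\lceil n/p\rceil$, or of length $\tau$. For each block, sweep forward from a uniform message placed $\tau$ edges before it, or at the start of the chain if that is closer. Definition 2.1 gives the accuracy.

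For the lower bound, let each $A_t$ independently be $(3,1)^{\mathsf T}\mathbf 1^{\mathsf T}$ or $(1,3)^{\mathsf T}\mathbf 1^{\mathsf T}$ with equal probability. The message on an edge that is never updated is equally likely to be either of two vectors at distance 1. □

## 3 CHAINS THAT EVALUATE CIRCUITS

We avoid the loss of signal by letting each edge modify a small group of states and copy the others. The groups act as registers, and the chain evaluates a linear circuit of our choice. We choose a circuit whose long paths are hard to destroy, a notion introduced by [Erdős et al., 1975].

**Definition 3.1 (Depth Robustness).** *Let $G$ be a directed graph on $\{1,\dots,L\}$ whose arcs $u\to t$ satisfy $u<t$. It is **$(\rho,T)$-robust** if deleting any set of at most $\rho L$ vertices leaves a directed path with more than $T$ vertices.*

We use two published constructions.

**Fact 3.2 (Robust Graphs).**

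1. *[Schnitger, 1983] For each $a\in(0,1)$ there are constants $\rho>0$ and $\Delta$ such that, for all large $L$, some graph of indegree at most $\Delta$ is $(\rho,L^{1-a})$-robust.*
2. *[Alwen et al., 2018] For each $\rho\in(0,1)$ and all large $L$, some graph of indegree $O_\rho(\log L)$ is $(\rho,(1-\rho)L/2)$-robust.*

Schnitger's original statement gives, for each $\gamma<1$, bounded-degree graphs on $O(m2^m)$ vertices from which $\Omega(m2^m)$ arcs must be removed to reduce the depth to $2^{\gamma m}$. Part 1 follows by taking $\gamma>1-a$ and padding with isolated vertices.

Fix $G$ with indegree at most $\Delta$, and a positive multiple $d$ of 8. Put
$$R=\min\left\{d,\ 4\sqrt{d\log(nd)}\right\},\qquad \beta=\frac1{4(\Delta+1)R}.$$
Given orthogonal $d\times d$ matrices $U_1,\dots,U_L$, define the input $x_t$ and output $y_t$ of **gate** $t$ by
$$y_0=\tfrac12\mathbf 1,\qquad x_t=y_0+\sum_{u\to t}y_u,\qquad y_t=\beta U_tx_t. \tag{3.1}$$

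The chain has $k_0=2d(L+1)$ states $(u,i,\sigma)$, where $0\le u\le L$, $1\le i\le d$ and $\sigma=\pm1$. The states with first coordinate $u$ form **register** $u$.

Let $B_t$ equal the identity outside the rows of register $t$. For each $u$ that is $0$ or a predecessor of $t$, row $(t,i,\sigma)$ gives column $(u,i',\sigma')$ the weight
$$\frac1{2d(\Delta+1)}+\frac{\sigma\sigma'\beta}{2}\,U_t(i,i'). \tag{3.2}$$
These weights sum to $1/(\Delta+1)$ on each such register. Any weight still needed to make the row sum 1 is added uniformly over all states. The **gate edge** is
$$A_t=\Big(1-\frac1{2L}\Big)B_t+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{2Lk_0}.$$

A **reset edge** is $f\mathbf 1^{\mathsf T}$, where $f=1+\sigma/2$ on register 0 and $f=1$ elsewhere. A **segment** is a reset edge followed by the $L$ gate edges. The chain consists of $g$ segments, each with its own orthogonal matrices, padded to length $n\ge g(L+1)$ with reset edges. All node potentials are constant. We call the chain **admissible** if every entry of every $U_t$ is at most $R/d$ in absolute value.

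**Lemma 3.3 (Circuit Embedding).** *An admissible chain is positive, has dynamic range at most $k_0^2$, and has $\tau_\epsilon\le L+1$ for every $\epsilon\ge0$. At the end of each segment, both the forward message and the marginal equal*
$$m(u,i,\sigma)=\frac{1+\sigma\mu\,y_u(i)}{k_0},\qquad \mu=\Big(1-\frac1{2L}\Big)^L\ge\frac12. \tag{3.3}$$
*Any update on gate edge $t$ can be simulated with one product by $U_t$ or $U_t^{\mathsf T}$.*

*Proof of Lemma 3.3.* Admissibility makes Eq. (3.2) nonnegative. The entries of a gate edge therefore lie in $[1/(2Lk_0),1]$, and a reset edge has dynamic range 3. Any $L+1$ consecutive edges contain a reset, whose normalized output does not depend on its input. This bounds $\tau_\epsilon$.

Multiplying Eq. (3.2) by $1+\sigma'y(i')$ and summing over a register gives $1/(\Delta+1)+\sigma\beta(U_ty)(i)$. By induction, the message after gate $t$ is proportional to the vector equal to $1+\sigma(1-\frac1{2L})^ty_u(i)$ on registers $u\le t$ and to 1 on the others. This proves Eq. (3.3) for the message. The backward message across a reset is uniform, so the marginal is the same.

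Finally, $A_tv$ depends on $U_t$ only through its product with $\sum_u\big(v(u,\cdot,+)-v(u,\cdot,-)\big)$, summed over $0$ and the predecessors of $t$. Likewise, $A_t^{\mathsf T}v$ depends on it only through $U_t^{\mathsf T}\big(v(t,\cdot,+)-v(t,\cdot,-)\big)$. □

We also need each gate to be sensitive to each of its predecessors. In this section and the next, unmarked norms are Euclidean.

**Lemma 3.4 (Sensitivity).** *Every input satisfies $\|x_t\|\ge1/2$. If $t\to t'$, then $x_{t'}=c+Hy_t$, where $c$ and $H$ do not depend on $U_t$ and $\|H-I\|\le1/3$.*

*Proof of Lemma 3.4.* Since $\beta\Delta\le1/4$, induction on Eq. (3.1) gives $\|x_t-y_0\|\le\|y_0\|/3$. Hence $\|x_t\|\ge\sqrt d/3\ge1/2$.

Now regard $y_t$ as a free variable. For $u>t$, its coefficient in $x_u$ is
$$H_u=\mathbb 1[t\to u]\,I+\sum_{u'\to u,\ u'>t}\beta U_{u'}H_{u'}.$$
By induction $\|H_u\|\le4/3$, so the sum has norm at most $1/3$. □

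## 4 A LOWER BOUND FOR SPECULATIVE INFERENCE

We draw the $U_t$ independently and uniformly from the orthogonal group. An algorithm then knows a gate's output only as precisely as its past queries approximate the gate's input. We show that, at each level of precision, a constant fraction of the gates must be visited again.

**Lemma 4.1 (Anticoncentration).** *Let $\omega$ be uniform on the unit sphere of a subspace $E\subseteq\mathbb R^d$ with $\dim E\ge3d/4$. Let $Q$ be a subspace with $\dim Q\le d/4$, and let $\|H-I\|\le1/3$. For every vector $c$ and every $\zeta>0$,*
$$\mathbf P\big(\operatorname{dist}(c+H\omega,Q)<\zeta\big)\le(4\zeta)^{d/2}.$$

*Proof of Lemma 4.1.* Choose $F\subseteq E\cap(H^{-1}Q)^\perp$ of dimension $m=d/2$, with orthogonal projection $\Pi$. Then
$$\operatorname{dist}(c+H\omega,Q)\ge\tfrac23\|\Pi H^{-1}c+\Pi\omega\|,$$
so the event confines $\Pi\omega$ to a fixed ball of radius $3\zeta/2$.

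Let $N=\dim E$. Since $m$ is even and $N\ge m+2$, the density of $\Pi\omega$ is at most
$$\frac{\Gamma(N/2)}{\pi^{m/2}\,\Gamma((N-m)/2)}\le\Big(\frac N{2\pi}\Big)^{m/2}.$$
The ball has volume at most $(2\pi e/m)^{m/2}(3\zeta/2)^m$. As $N\le2m$, the product is at most $(4\zeta)^m$. □

The counting step in the next proof adapts the pebbling argument of [Alwen et al., 2017], who use depth robustness to bound cumulative memory.

**Theorem 4.2 (Robustness Forces Repeated Updates).** *Suppose $G$ is $(\rho,T)$-robust. Let $0<\eta<\rho/2$, put $\theta=\eta/(64(\Delta+1)^2R)$, and let $J$ be a positive integer with*
$$J\le d/4,\qquad \epsilon<\frac{\eta\,\theta^{J+1}}{8d}. \tag{4.1}$$
*Consider a $T$-round speculative algorithm that, on every admissible chain, with probability at least $2/3$ outputs the messages at all segment ends to within $\epsilon$. It performs at least $(\rho-2\eta)JgL$ updates in the worst case.*

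*Proof of Theorem 4.2.* Each entry of a uniform orthogonal matrix exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$, and never exceeds 1. The random chain is therefore admissible with probability at least $0.99$. On other draws we answer updates by the same formulas, and stop the algorithm if it exceeds its budgets.

By Lemma 3.3 we may give the algorithm direct queries to $U_t$ and $U_t^{\mathsf T}$. Let $\mathcal F_r$ consist of its random bits and all answers through round $r$.

*What the algorithm knows.* Let $Q_t(r)$ be the span of the inputs of the queries to $U_t$ and the answers of the queries to $U_t^{\mathsf T}$, through round $r$. The map $U_t$ is known on $Q_t(r)$. Given $\mathcal F_r$, the matrices remain independent, and each is uniform among the orthogonal maps with these known values.

This follows by revealing the answers one at a time. The unknown part of $U_t$ is a uniform isometry between two known subspaces, and so is its transpose. Conditioning on the image of one vector leaves a uniform isometry between the remaining orthogonal complements. (See [Dereziński et al., 2026] for the one-sided version.)

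Define
$$s_t(r)=\operatorname{dist}\big(x_t,Q_t(r)\big).$$
This quantity is nonincreasing in $r$, changes only in rounds where $t$ is queried, and starts at $1/2$ or more. Given $\mathcal F_r$ and all matrices other than $U_t$, the input $x_t$ is determined, and
$$y_t=(\text{a determined vector})+\beta s_t(r)\,\omega, \tag{4.2}$$
where $\omega$ is uniform on the unit sphere of $(U_tQ_t(r))^\perp$.

*Lucky guesses are rare.* Put $\zeta=\eta/(16(\Delta+1))$, so that $\theta=\zeta\beta$. Fix an arc $t\to t'$. Say that round $r$ **tests** this arc if $t'$ is queried in round $r$ and each of $t,t'$ has received at most $d/4$ queries through round $r$. This event is determined by $\mathcal F_{r-1}$.

Condition on $\mathcal F_{r-1}$ and all matrices other than $U_t$. This also determines $Q_{t'}(r)$. By Eq. (4.2) and Lemmas 3.4 and 4.1, at a test we have
$$s_{t'}(r)\ge\theta\,s_t(r-1), \tag{4.3}$$
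except with conditional probability at most $(4\zeta)^{d/2}$.

From the output $\hat m$ at the end of a segment, form the estimates
$$\hat y_t(i)=\frac{k_0}{2\mu}\big(\hat m(t,i,+)-\hat m(t,i,-)\big).$$
Call a gate **heavy** if it receives more than $d/4$ queries in total. For any other gate, Eq. (4.2) and Lemma 4.1 with $H=I$ and $Q=\{0\}$ give
$$\|\hat y_t-y_t\|\ge\theta\,s_t(T), \tag{4.4}$$
with the same bound on the conditional failure probability.

Call a gate **lucky** if Eq. (4.3) fails at a test of one of its incoming arcs, or if it is not heavy and Eq. (4.4) fails. Each arc is tested at most $d/4$ times. A gate is thus lucky with probability at most
$$\Big(\frac{\Delta d}4+1\Big)(4\zeta)^{d/2}\le\frac{\eta\,d\,2^{-d}}4\le\frac\eta{128}.$$
By Markov's inequality, more than $\eta gL$ gates are lucky with probability at most $1/128$. Hence there is an execution on an admissible chain in which the output is correct and at most $\eta gL$ gates are lucky. Fix this execution.

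*Most gates reach high precision.* By Eq. (3.3), in each segment
$$\sum_t\|\hat y_t-y_t\|\le k_0\epsilon\le4dL\epsilon.$$
Call a gate **inaccurate** if $\|\hat y_t-y_t\|>4d\epsilon/\eta$. At most $\eta gL$ gates are inaccurate. Call a gate **ordinary** if it is not heavy, lucky or inaccurate.

For an ordinary gate, Eqs. (4.1) and (4.4) give $s_t(T)<\theta^J/2$. For $0\le j\le J$ we may therefore define
$$r_t(j)=\min\{r: s_t(r)<\theta^j/2\}\in\{1,\dots,T\}.$$
These rounds are nondecreasing in $j$, and gate $t$ is queried in each of them. If $t\to t'$ and both gates are ordinary, then round $r_{t'}(j+1)$ tests the arc, and Eq. (4.3) yields
$$r_t(j)<r_{t'}(j+1). \tag{4.5}$$

*Counting.* For $0\le j<J$, let $Z_j$ be the set of ordinary gates with $r_t(j)=r_t(j+1)$. By Eq. (4.5), $r_t(j)$ strictly increases along every path inside $Z_j$. Such a path has at most $T$ vertices. By robustness, more than $\rho L$ gates of each segment lie outside $Z_j$.

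It follows that, for each $j$, at least $(\rho-2\eta)gL$ gates are either heavy, or ordinary with $r_t(j)<r_t(j+1)$. Sum this count over $j$. A heavy gate is counted $J\le d/4$ times, fewer than its number of queries. Each time an ordinary gate is counted, we obtain a different round $r_t(j+1)$ in which it is queried. The sum is therefore at most the total number of updates. □

We now insert the two families of robust graphs.

**Theorem 4.3 (Speculative Lower Bound).** *Let $\tau\le n$, $k\ge\tau b$ and $\kappa\ge k^2$. Suppose a speculative algorithm solves $\mathcal C$ with $T$ rounds and $q$ updates. In each statement, $\tau$ and $b$ exceed constants that depend only on the fixed parameter, if there is one.*

1. *Fix $a\in(0,1)$. If $T\le\tau^{1-a}$, then $q=\Omega_a(nb/\log b)$.*
2. *If $T\le\tau/14$ and $\epsilon\le1/\tau$, then $q=\Omega(nb/\log b)$.*
3. *Fix $\nu\in(0,1)$. There are $c,C>0$, depending only on $\nu$, such that $T\le c\tau$ and $b\ge(\log n)^C$ imply $q\ge(2-\nu)\,nb/\log b$.*

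*Proof of Theorem 4.3.* Take $g=\lceil n/\tau\rceil$ and $L=\lfloor n/g\rfloor-1$. Then $\tau/3\le L\le\tau-1$ and $gL\ge(1-4/\tau)n$. Take $d=8\lceil b/\log b\rceil$. For large $b$ we have $k_0\le\tau b$, so all admissible chains belong to $\mathcal C$. Eq. (4.1) holds with
$$J=\min\left\{\frac d4,\ \left\lfloor\frac{b-\log(8d/\eta)}{\log(1/\theta)}\right\rfloor-2\right\}.$$

For statement 1, use Fact 3.2(1) with $a/2$ in place of $a$, and set $\eta=\rho/4$. For large $\tau$ we have $L^{1-a/2}\ge T$. Since $\Delta$ is constant and $R\le d$, we get $\log(1/\theta)=O_a(\log b)$, and so $J=\Omega_a(b/\log b)$.

For the other statements, use Fact 3.2(2). Its graph is $(\rho,T)$-robust whenever $T\le(1-\rho)\tau/7$. For statement 2, take $\rho=1/2$ and $\eta=1/8$. Since $b\ge\log\tau$, we have $\Delta=O(b)$, and again $\log(1/\theta)=O(\log b)$.

For statement 3, take $\rho=1-\nu/16$ and $\eta=\nu/32$. The second bound in the definition of $R$ gives
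$$\log(1/\theta)\le\tfrac12\log b+3\log\log(nb)$$
for large $\tau$. When $C$ and $b$ are large enough, it follows that $J\ge(2-\nu/2)\,b/\log b$.

In each case, Theorem 4.2 gives the claim. □

By Lemma 3.3, these bounds also apply to algorithms that output only marginals. Statement 1 has a consequence at constant accuracy. For every constant $W$ there is a constant $\epsilon$ such that $Wn$ updates cannot finish within $\tau^{0.99}$ rounds for large $\tau$, even on chains with $O_W(\tau)$ states.

## 5 THE SAMPLEDSWEEP ALGORITHM

We now match the lower bound at high accuracy. The algorithm builds a sparse random copy of each edge and uses it as the coarse solver in the Parareal iteration of [Lions et al., 2001]. Repeatedly correcting an iterate with a Monte Carlo estimate goes back to [Halton, 1962].

Fresh samples in every iteration would cost too many updates. We show that one set of $S$ samples per row can be reused throughout. Each iteration then costs **one** update per edge and shrinks the error by a factor of about $\sqrt S$.

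### 5.1 SAMPLING THROUGH UPDATES

We first draw exact samples from all rows of a matrix using only products with it. The method is a variant of precision sampling [Andoni et al., 2011] and perfect $L_p$ sampling [Jayaram and Woodruff, 2018].

**Lemma 5.1 (Row Sampling).** *Let $K$ be a positive row-stochastic matrix with at most $k$ columns. There is a random trial, using $O(\log k)$ nonadaptive products with $K$, that returns for each row $j$ either a column or nothing. It returns column $i$ with probability $c_jK(j,i)$, where $c_j\ge1/(56\log(8k))$.*

*Proof of Lemma 5.1.* Let $m=\lceil8\log(8k)\rceil$. For each column, draw an independent unit-rate Poisson process on $(0,1]$. Each point $a$ has a column $i_a$ and a position $s_a$, and we give it an independent uniform label $\lambda_a\in\{\pm1\}^m$.

Multiply $K$ by the vector that places weight $1/s_a$ on coordinate $i_a$, summed over all points. Repeat $m$ times, multiplying the weights by successive coordinates of the labels. Writing $z_a=K(j,i_a)/s_a$, row $j$ of the answers gives
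$$Z=\sum_az_a,\qquad Y=\sum_az_a\lambda_a.$$
Accept point $a$, and return $i_a$, if
$$Z\ge2,\qquad\langle\lambda_a,Y\rangle>\tfrac34mZ,\qquad\langle\lambda_a,\lambda_{a'}\rangle\le m/2\ \text{ for all }a'\ne a.$$
These conditions imply $z_a>Z/2\ge1$, so at most one point is accepted.

Let $\phi_j(z)$ be the probability that an extra point of weight $z$, with a fresh label, is accepted when added to the process. It does not depend on the column of that point, and it vanishes for $z\le1$. The Mecke formula [Last and Penrose, 2017] expresses an expected sum over Poisson points as an integral over one added point. It gives
$$\mathbf P(\text{return }i)=\int_0^1\phi_j\big(K(j,i)/s\big)\,ds=K(j,i)\int_1^\infty\frac{\phi_j(z)}{z^2}\,dz.$$
The last integral is $c_j$.

Among the original points, some weight exceeds 8 with probability at most $1/8$. The weights not exceeding 8 have expected sum $\sum_iK(j,i)\log(8/K(j,i))\le\log(8k)$. The total original weight is therefore at most $4\log(8k)$ with probability at least $5/8$. By Hoeffding's inequality, the extra point violates the label condition with probability at most $ke^{-m/8}\le1/8$.

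The condition on $Y$ holds whenever $z$ exceeds seven times the original total. Thus $\phi_j(z)\ge1/2$ for $z>28\log(8k)$, which gives the bound on $c_j$. □

### 5.2 REUSING THE SAMPLES

For positive vectors, let $h(u,v)=\log\max_i(u_i/v_i)-\log\min_i(u_i/v_i)$ be the Hilbert distance. It satisfies the triangle inequality and does not increase under multiplication by a positive matrix. For probability vectors, $\|u-v\|_1\le e^{h(u,v)}-1$. Below, $\circ$ and vector division act coordinatewise.

Consider $\ell\le n$ consecutive edges $A_1,\dots,A_\ell$. A **reference** is a sequence of positive vectors $u_0=\mathbf 1,u_1,\dots,u_\ell$ with $h(A_tu_{t-1},u_t)\le1/n$. Given a reference, define
$$w_t=A_tu_{t-1},\qquad K_t=\operatorname{diag}(w_t)^{-1}A_t\operatorname{diag}(u_{t-1}),\qquad M_t=D_tK_t,$$
where $D_t$ is $\operatorname{diag}(w_t/u_t)$ scaled to have largest entry 1. The matrix $K_t$ is row-stochastic, and the diagonal entries of $D_t$ lie in $[e^{-1/n},1]$. Once $w_t$ is known, a product with $K_t$ or $M_t$ costs one update.

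For a positive vector $v$, set $f_0=v/\max_iv_i$ and $f_t=M_tf_{t-1}$. Then $u_t\circ f_t\propto A_t\cdots A_1v$. Algorithm 1 approximates these vectors.

> **Algorithm 1: Refine$(u,v,S,\epsilon')$**
>
> 1. For each edge, compute $w_t$ and run independent trials of Lemma 5.1. Let row $j$ of $\hat K_t$ be the empirical distribution of the first $S$ columns returned for that row. Set $\hat M_t=D_t\hat K_t$.
> 2. Set $f^{(0)}_t=0$ for $0\le t\le\ell$, and $N=\lceil\log(100n\kappa^2/\epsilon')/\log(\sqrt S-1)\rceil$.
> 3. For $r=0,\dots,N-1$, compute all products $M_tf^{(r)}_{t-1}$ in one round. Then, without further updates, set $f^{(r+1)}_0=f_0$ and
> $$f^{(r+1)}_t=M_tf^{(r)}_{t-1}+\hat M_t\big(f^{(r+1)}_{t-1}-f^{(r)}_{t-1}\big).$$
> 4. Return $\hat v_t=A_t\big(u_{t-1}\circ f^{(N)}_{t-1}\big)$ for $1\le t\le\ell$.

The analysis uses the quadratic form $\|x\|^2-\|Mx\|^2$, which also underlies the singular value approximation of [Ahmadinejad et al., 2023]. We sum it along the chain, much as in the total variance argument of [Azar et al., 2013]. Reuse is possible because the samples at edge $t$ never affect the input to edge $t$, in any iteration.

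**Lemma 5.2 (Refinement).** *Let $S\ge9$ be an integer, let $0<\epsilon'\le1$, and suppose $\max v/\min v\le e\kappa$. With probability at least $1-1/(3n)$, Refine returns positive vectors with $h(\hat v_t,A_t\cdots A_1v)\le\epsilon'$ for all $t$. It uses $N+O(1)$ rounds and $N+O(S\Lambda^2+\Lambda^3)$ updates per edge.*

*Proof of Lemma 5.2.* Run $O((S+\Lambda)\log k)$ trials per edge in one round. By a Chernoff bound and a union bound, every row obtains $S$ samples except with probability $1/(6n)$. If some row does not, the algorithm stops.

For the analysis, imagine that the trials continue as long as needed. Then the $\hat M_t$ are independent, and each row of $\hat K_t$ averages $S$ independent exact samples. Dependence between rows will not matter.

Let $\pi_\ell$ be the uniform probability row vector, and put $\pi_{t-1}=\pi_tM_t$. Each $\pi_t$ has total mass in $[1/e,1]$. Write $\|x\|_t^2=\sum_i\pi_t(i)x(i)^2$. For a fixed vector $x$, we have $\mathbf E\hat M_tx=M_tx$ and
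$$\mathbf E\|(\hat M_t-M_t)x\|_t^2=\frac1S\sum_j\pi_t(j)D_t(j,j)^2\operatorname{Var}_{K_t(j,\cdot)}(x)\le\frac{\|x\|_{t-1}^2-\|M_tx\|_t^2}{S}, \tag{5.1}$$
where the inequality uses $D_t(j,j)\le1$. In particular $\|M_tx\|_t\le\|x\|_{t-1}$. The quadratic form
$$V(x_0,\dots,x_\ell)=\|x_\ell\|_\ell^2+\sum_{t=1}^\ell\big(\|x_{t-1}\|_{t-1}^2-\|M_tx_{t-1}\|_t^2\big)$$
is therefore positive semidefinite.

Let $\delta^{(r)}=f^{(r)}-f$ and $a_r=(\mathbf E\,V(\delta^{(r)}))^{1/2}$. The sum defining $V(f)$ telescopes, so $a_0=\|f_0\|_0\le1$. The errors satisfy $\delta_0^{(r+1)}=0$ and
$$\delta_t^{(r+1)}=M_t\delta_{t-1}^{(r+1)}+\xi_t,\qquad \xi_t=(\hat M_t-M_t)\big(\delta^{(r+1)}_{t-1}-\delta^{(r)}_{t-1}\big).$$

By induction on $t$, every iterate at position $t-1$ depends only on $\hat M_1,\dots,\hat M_{t-1}$. Given these matrices, $\xi_t$ has mean zero. Hence
$$\mathbf E\|\delta_t^{(r+1)}\|_t^2=\mathbf E\|M_t\delta_{t-1}^{(r+1)}\|_t^2+\mathbf E\|\xi_t\|_t^2.$$
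Summing over $t$ gives $a_{r+1}^2=\sum_t\mathbf E\|\xi_t\|_t^2$. Since each $M_t$ is nonexpansive, the same identity gives $\mathbf E\|\delta_t^{(r+1)}\|_t^2\le a_{r+1}^2$ for every $t$.

Applying Eq. (5.1) conditionally, and then the triangle inequality for the seminorm $(\mathbf E\,V)^{1/2}$, we obtain
$$a_{r+1}^2\le\frac1S\,\mathbf E\,V\big(\delta^{(r+1)}-\delta^{(r)}\big)\le\frac{(a_{r+1}+a_r)^2}S.$$
Thus $a_N\le(\sqrt S-1)^{-N}\le\epsilon'/(100n\kappa^2)$. By Markov's inequality and a union bound, except with probability $1/(6n)$,
$$\|\delta_t^{(N)}\|_t\le\frac{\epsilon'}{39\kappa^2}\quad\text{for all }t. \tag{5.2}$$

It remains to convert this to relative error. Any two rows of $K_t$ are entrywise within a factor $\kappa^2$, so $K_t(j,i)\le e\kappa^2\pi_{t-1}(i)$. By the Cauchy–Schwarz inequality, $|(K_tx)(j)|\le\sqrt e\,\kappa\|x\|_{t-1}$. Also, every entry of $f_{t-1}$ is at least $1/(e^2\kappa)$.

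We have $\hat v_t=w_t\circ K_tf^{(N)}_{t-1}$, while $w_t\circ K_tf_{t-1}\propto A_t\cdots A_1v$. By Eq. (5.2), the relative difference between these two vectors is at most $e^{5/2}\epsilon'/39\le\epsilon'/3$ in each coordinate. So $\hat v_t$ is positive and its Hilbert error is at most $\epsilon'$. □

### 5.3 BUILDING THE REFERENCE

Refine needs a reference, which we construct by repeatedly merging adjacent blocks.

> **Algorithm 2: SampledSweep$(S,\epsilon)$**
>
> 1. Make each edge a block, with stored vector $A_t\mathbf 1$.
> 2. While more than one block remains, pair adjacent blocks. For all pairs in parallel, call Refine on the right block with 9 samples and accuracy $1/(2n^2)$. Use that block's stored vectors as the reference, and the last vector of the left block as $v$. Store the results and merge the pair.
> 3. Call Refine$(u,\mathbf 1,S,\epsilon/2)$ on the whole chain, where $u$ is the stored sequence. Normalize the results.

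**Theorem 5.3 (SampledSweep Update Count).** *For every integer $S\ge9$, every $\epsilon\in(0,1)$, and every positive chain with dynamic range at most $\kappa$, SampledSweep outputs all forward messages to within $\epsilon$ with probability at least $2/3$. It uses $b/\log(\sqrt S-1)+O(\Lambda^2)$ rounds, and at most*
$$W=\frac b{\log(\sqrt S-1)}+O(S\Lambda^2+\Lambda^4)$$
*updates per edge. With $p\le n$ processors it runs in time $\lceil n/p\rceil W$. No bound on $\tau_\epsilon$ is needed.*

*Proof of Theorem 5.3.* Suppose all calls so far have succeeded. We claim that, after $i$ merging stages, each stored vector is within Hilbert distance $i/(2n^2)$ of the exact message obtained by starting from $\mathbf 1$ at the beginning of its block. This is true for $i=0$.

Since $i\le n$, the claim implies $h(A_tu_{t-1},u_t)\le1/n$, so the stored vectors form references. The entries of an exact message are within a factor $\kappa$ of one another, so those of a stored vector are within a factor $e\kappa$. Lemma 5.2 therefore applies. A merge adds at most $1/(2n^2)$ to the error inherited from the left block, which proves the claim.

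The final call has Hilbert error at most $\epsilon/2$, and hence $L_1$ error at most $\epsilon$. There are $n$ calls in total, so the failure probability is at most $1/3$.

Each of the $\lceil\log_2n\rceil$ merging stages takes $O(\Lambda)$ rounds and $O(\Lambda^3)$ updates per edge. Adding the final call gives both counts. The computation splits into at most $W$ batches with at most one update per edge, which gives the running time. □

The uncharged arithmetic includes the recurrence in step 3 of Refine. As written, this is a sequential pass of $O(nkS)$ operations per iteration. Theorem 5.3 bounds message updates and their rounds, and makes no claim about arithmetic depth.

## 6 OPTIMAL TRADE-OFFS

Choose
$$S=\max\left\{9,\ \left\lceil\frac b{\Lambda^2\log^2b}\right\rceil\right\}.$$
If $b\ge\Lambda^5$, then $\log S=\Omega(\log b)$, and Theorem 5.3 gives $W=O(b/\log b)$.

**Corollary 6.1 (Optimal Running Time).** *Let $\tau\le n$ exceed an absolute constant, and let $k\ge\tau b$, $\kappa\ge k^2$ and $b\ge\Lambda^5$. For every $p\le n$, the optimal running time of a speculative algorithm for $\mathcal C$ is*
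$$\Theta\!\left(\frac np+\min\left\{\tau,\ \frac np\cdot\frac b{\log b}\right\}\right).$$

*Proof.* For the upper bound, use the better of Proposition 2.3 and Theorem 5.3. For the lower bound, Proposition 2.3 gives $T\ge n/p$. Since $b\ge\log\tau$, Theorem 4.3(2) shows that either $T>\tau/14$ or $pT=\Omega(nb/\log b)$. □

The optimal time therefore has a plateau. It falls in proportion to $1/p$ until $p\approx n/\tau$. It then stays at $\Theta(\tau)$ while the number of processors grows by a further factor of $b/\log b$, and only then falls again. Up to the end of this plateau, the bound $n/p+\tau$ is optimal among all speculative algorithms.

At higher accuracy the two bounds have the same leading constant.

**Corollary 6.2 (Exact Price).** *Consider a sequence of parameters with $\tau\le n$, $k\ge\tau b$, $\kappa\ge k^2$, $\log b/\log\Lambda\to\infty$ and $b\le T=o(\tau)$. The least number of updates that solves $\mathcal C$ in $T$ rounds is*
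$$(2+o(1))\,\frac{n\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Proof.* Theorem 4.3(3) eventually applies for each fixed $\nu$. For the upper bound, our choice of $S$ has $\log S=(1-o(1))\log b$ and $S\Lambda^2+\Lambda^4=o(b/\log b)$. Theorem 5.3 then gives $W=(2+o(1))\,b/\log b$ in fewer than $b$ rounds. □

For example, the hypotheses hold with $\tau=\sqrt n$, $k=n$, $\kappa=n^2$ and $b=n^{0.1}$. Finishing in $\sqrt n/\log n$ rounds then costs asymptotically as many updates as finishing in $n^{0.1}$ rounds.

## 7 CONCLUSION

We studied whether the sequential term $\tau_\epsilon$ survives when message updates may be applied to arbitrary vectors. On chains with large alphabets and small $\epsilon$, going substantially below it multiplies the number of black-box updates by $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. At high accuracy, SampledSweep shows that this factor also suffices, with leading constant 2 in the regime of Corollary 6.2.

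Two gaps remain. At constant accuracy, our lower bound covers $\tau^{1-a}$ rounds but not a constant fraction of $\tau$, and our upper bound carries a polylogarithmic overhead. Also, the lower bound uses $O(\tau b/\log b)$ states. Some growth in the alphabet is necessary, because $k$ updates reveal an entire edge, but we do not know whether the factor $\tau$ is needed.
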